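# Solution existence for robust optimization problems without a constraint qualification: the exceptional levels

Claude

*Autonomous unpublished manuscript*

## Abstract

Hung, Chuong and Anh proved that a robust optimization problem which is bounded from below and satisfies the weak robust Palais–Smale condition has a solution, provided that a constraint qualification holds at infinity. We drop the qualification, replace the right-hand side of the constraints by a level $t$, and determine the levels at which the theorem can then fail. For polynomial constraints with arbitrary compact uncertainty sets and a convex ground set, these levels have zero $1/2$-dimensional Hausdorff measure, regardless of the numbers of variables and uncertain parameters. Dimension $1/2$ occurs already with one variable. More precisely, we characterize the bounded sets that can consist of such levels, for polynomial, Lipschitz, $C^1$ and $C^{1,\alpha}$ constraints over a convex ground set, and for countably many $C^r$ constraints over a polyhedron. In contrast, the companion theorems on properness and on necessary conditions for existence can fail on any compact null set of levels, even for quadratic data.

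**Keywords** Robust optimization · Solution existence · Palais–Smale condition · Constraint qualification · Hausdorff dimension · Morse–Sard theorem

## 1 Introduction

Palais–Smale conditions give optimal solutions to problems whose feasible sets are unbounded. For constrained nonsmooth problems this was developed by Kim, Mordukhovich, Pham and Tuyen [13], and for robust problems by Hung, Chuong and Anh [12]. The theorems in these papers assume a constraint qualification. We study how much of them survives without it.

Consider, for a *level* $t\in\mathbb R$, the robust problem

$$\min_{x\in\mathbb R^n}\Big\{\max_{\tau\in\mathcal T}f(x,\tau)\ \Big|\ x\in\Omega,\ h_i(x,u_i)\le t\ \ \forall u_i\in\mathcal V_i,\ i=1,\dots,m\Big\}.\tag{$P_t$}$$

Here the ground set $\Omega\subset\mathbb R^n$ is nonempty and closed, and the uncertainty sets $\mathcal T,\mathcal V_i$ are nonempty compact subsets of Euclidean spaces. The standing assumptions (A) and (B) of [12], recalled in Sect. 2, are in force throughout. We call $t$ *exceptional* if $(P_t)$ has a finite optimal value and satisfies the weak robust Palais–Smale condition at the sublevel of some feasible point, but has no solution. By [12, Theorem 5.1], the qualification fails at every exceptional level.

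The usual way to remove a qualification is to show, by a Sard theorem, that it holds at most levels. Spingarn and Rockafellar [18] did this for sufficiently smooth constraints. Barbet, Dambrine, Daniilidis and Rifford [1, 2] treated families indexed by countable compact sets or by manifolds, with a degree of smoothness that grows with $n$. Bolte, Hochart and Pauwels [5] showed that finitely many differentiable definable constraints have only finitely many singular levels.

This approach is not available for $(P_t)$ in general. By Whitney's example [19], a $C^r$ constraint with $r<n$ can violate the qualification on an interval of levels. For $h(x,u)=-\|x-u\|^2$ and an arbitrary compact uncertainty set, the singular levels are null when $n\le3$, but they can have positive measure when $n\ge4$; see Ferry [9], Fu [10] and [17]. The closest result that holds in all dimensions is Clarke's theorem [7] that Lipschitz programs are calm for almost every right-hand side. We use his argument to see that the exceptional levels are Lebesgue null.

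Our question is therefore: *which null sets can consist of exceptional levels?* For $\rho\ge1$, call a compact null set $\rho$-*thin* if the lengths of its gaps, raised to the power $1/\rho$, have a finite sum. Let $\mathcal N_\rho$ be the family of subsets of countable unions of $\rho$-thin sets. Theorems 4.1 and 4.2 show that a bounded set consists of exceptional levels of some problem in a given class if and only if it belongs to the family listed below.

| Constraints | Ground set | Family | Largest Hausdorff dimension |
|---|---|---|---|
| Lipschitz | closed | null sets | $1$ |
| $C^1$ in $x$, with jointly continuous gradients | convex | $\mathcal N_1$ | $1$ |
| as above, and $C^{1,\alpha}$ in $x$ uniformly in $u_i$, $0<\alpha\le1$ | convex | $\mathcal N_{1+\alpha}$ | $1/(1+\alpha)$ |
| $C^r$ in $x$, $r\ge2$, with countable $\mathcal V_i$ | polyhedral | $\mathcal N_r$ | $1/r$ |
| polynomial | convex | $\mathcal N_2$ | $1/2$ |

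No entry depends on $n$, on $m$, or on the dimensions of the uncertainty sets, and the objective needs no regularity beyond (A) and (B). The reason is that the exceptional levels are attained at degenerate points lying on countably many rectifiable curves (Theorem 3.1). Thus only a one-dimensional Sard theorem is involved. The last two rows show the effect of uncertainty. With countably many scenarios, more smoothness gives a smaller exceptional set. With compact uncertainty sets, polynomial constraints do no better than $C^{1,1}$ constraints.

Section 2 collects the tools. Section 3 proves the reduction to curves, and Sect. 4 proves the classification. Section 5 treats the remaining implications in [12], for which the answer is different. Section 6 concludes.

## 2 Preliminaries

We write $\partial$ for the limiting subdifferential and $N(x;\Omega)$ for the limiting normal cone [14]. For a locally Lipschitz function $\psi$, let $\operatorname{lip}\psi(z)$ be the infimum of its Lipschitz constants on neighborhoods of $z$. This number bounds the norm of every element of $\partial\psi(z)$. Put

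$$F(x):=\max_{\tau\in\mathcal T}f(x,\tau),\qquad H_i(x):=\max_{u\in\mathcal V_i}h_i(x,u),\qquad H:=\max_iH_i,$$

and let $\mathcal T(x)$ and $\mathcal V_i(x)$ be the corresponding sets of maximizers. The assumptions of [12] are as follows.

**(A)** The functions $f$ and $h_i$ are upper semicontinuous in the uncertain parameter. They are locally Lipschitz in $x$, uniformly in that parameter.

**(B)** The map $\partial_xf$ is closed at each $(x,\tau)$ with $\tau\in\mathcal T(x)$, and $\partial_xh_i$ is closed at each $(x,u)$ with $u\in\mathcal V_i(x)$.

They hold for polynomial data, and for locally Lipschitz data without uncertainty. They imply that $F$ and $H_i$ are locally Lipschitz and that (see [6] and [12, proof of Theorem 3.1])

$$\begin{aligned}\partial F(x)&\subset D_0(x):=\operatorname{co}\{\partial_xf(x,\tau)\mid\tau\in\mathcal T(x)\},\\ \partial H_i(x)&\subset D_i(x):=\operatorname{co}\{\partial_xh_i(x,u)\mid u\in\mathcal V_i(x)\}.\end{aligned}\tag{2.1}$$

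Let $S_t:=\{x\in\Omega\mid H(x)\le t\}$ and $v(t):=\inf_{S_t}F$. The extended Rabier function of $(P_t)$ is

$$\mathcal R_t(x):=\inf\Big\{\|x^*\|\ \Big|\ x^*\in D_0(x)+\sum_{i=1}^m\mu_iD_i(x)+N(x;\Omega),\ \mu_i\ge0,\ \mu_i(H_i(x)-t)=0\Big\}.$$

The extended tangency variety $\Lambda(P_t)$ consists of the points $x\in S_t$ such that

$$0\in\sum_{i=0}^m\mu_iD_i(x)+\lambda x+N(x;\Omega)$$

for some nonzero $(\mu,\lambda)\in\mathbb R^{m+1}_+\times\mathbb R$ with $\mu_i(H_i(x)-t)=0$ for $i\ge1$.

For $\bar y\in\mathbb R$, consider the finite limits of $F(x_k)$ along sequences $x_k\in S_t$ with $\|x_k\|\to\infty$ and $F(x_k)\le\bar y$. They form

- the set $\widetilde K^\infty_{\bar y}(P_t)$ if we also require $\mathcal R_t(x_k)\to0$;
- the set $K^\infty_{\bar y}(P_t)$ if we also require $\|x_k\|\mathcal R_t(x_k)\to0$;
- the set $T^\infty_{\bar y}(P_t)$ if we also require $x_k\in\Lambda(P_t)$.

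Emptiness of these sets defines, respectively, the *robust Palais–Smale condition*, the *weak robust Palais–Smale condition* and *robust M-tameness* at the sublevel $\bar y$. Finally, let

$$C_{\bar y}(P_t):=\{F(x)\mid x\in S_t,\ F(x)\le\bar y,\ \mathcal R_t(x)=0\}.$$

Suppose that $v(t)$ is finite. Theorems 4.1, 5.1 and 5.2 of [12] assert the following.

**(I)** For $\bar x\in S_t$, each of the three conditions at the sublevel $F(\bar x)$ is equivalent to robust properness at that sublevel, that is, to boundedness of $\{x\in S_t\mid F(x)\le F(\bar x)\}$.

**(II)** Each of the conditions in (I) implies that $(P_t)$ has a solution.

**(III)** Problem $(P_t)$ has a solution if and only if $K^\infty_{F(\bar x)}(P_t)\subset C_{F(\bar x)}(P_t)$ for some $\bar x\in S_t$. The same holds with $\widetilde K^\infty$ or $T^\infty$ in place of $K^\infty$.

In [12], (I) and (II) are proved under a qualification at all feasible points of large norm, and (III) under the qualification at all feasible points. We assume neither.

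**Definition 2.1** A point $z\in\Omega$ is *degenerate* if $0\in\sum_{i=1}^m\mu_iD_i(z)+N(z;\Omega)$ for some $\mu_i\ge0$ with $\sum_i\mu_i=1$ and $\mu_i(H_i(z)-H(z))=0$.

A degenerate point $z$ violates the qualification of [12] at the level $H(z)$. Part (ii) of the next lemma is Clarke's calmness argument [7].

**Lemma 2.1** *Let $\psi:\mathbb R^n\to\mathbb R$ be locally Lipschitz. Suppose that $z$ is a local minimizer of $F+\psi$ on $S_t$ and that $\mathcal R_t(z)>\operatorname{lip}\psi(z)$. Then*

*(i) $z$ is degenerate and $H(z)=t$;*

*(ii) $t$ belongs to a null set $N_\psi$ that depends only on $\psi$ and the data.*

**Proof** (i) The Fritz John rule [15, Corollary 6.6], the sum rule and (2.1) give $\mu\in\mathbb R^{m+1}_+\setminus\{0\}$ with $\mu_i(H_i(z)-t)=0$ for $i\ge1$ and

$$0\in\mu_0\big(D_0(z)+\partial\psi(z)\big)+\sum_{i=1}^m\mu_iD_i(z)+N(z;\Omega).$$

If $\mu_0>0$, then $\mathcal R_t(z)\le\operatorname{lip}\psi(z)$. Hence $\mu_0=0$, and (i) follows.

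(ii) For a closed ball $B$ with rational center and radius, let $g_B(s):=\inf_{S_s\cap B}(F+\psi)$. This function is nonincreasing. The points at which it is finite but has no finite right derivative form a null set. Let $N_\psi$ be the union of these sets over all $B$.

Suppose that $t\notin N_\psi$. Choose $B$ so that $z$ is an interior point of $B$ and minimizes $F+\psi$ on $S_t\cap B$. For some $L>0$ and all $x\in\Omega$ near $z$,

$$(F+\psi)(x)\ge g_B(\max\{H(x),t\})\ge(F+\psi)(z)-L\sum_i\max\{H_i(x)-t,0\}.$$

Thus $z$ is a local minimizer of $F+\psi+L\sum_i\max\{H_i-t,0\}$ on $\Omega$. Fermat's rule, the sum and maximum rules [14] and (2.1) give $\mathcal R_t(z)\le\operatorname{lip}\psi(z)$, a contradiction. □

We also use Morse's decomposition of a critical set [16].

**Lemma 2.2** *The critical set of a $C^r$ function $\varphi$ on an open subset of $\mathbb R^d$ is a countable union of sets on each of which $|\varphi(x)-\varphi(x')|\le\|x-x'\|^r$.*

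Morse's statement gives countably many sets within which $\varphi(x')-\varphi(x)=o(\|x'-x\|^r)$ as $x'\to x$. To get the form above, split each set according to a radius $1/l$ within which the inequality holds at $x$, and then into parts of diameter less than $1/l$.

**Definition 2.2** Let $\rho\ge1$. A compact set $A\subset\mathbb R$ is *$\rho$-thin* if it is Lebesgue null and $\sum_I|I|^{1/\rho}<\infty$, where $I$ runs over the *gaps* of $A$, that is, the bounded components of its complement. The family $\mathcal N_\rho$ consists of all subsets of countable unions of $\rho$-thin sets.

This gap condition was studied by Besicovitch and Taylor [4], and Bates and Norton [3] used it to describe sets of critical values. We need the following standard facts.

**Lemma 2.3** *(i) Every $A\in\mathcal N_\rho$ has Hausdorff measure $\mathcal H^{1/\rho}(A)=0$. Some $\rho$-thin set has Hausdorff dimension $1/\rho$.*

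*(ii) A finite union of $\rho$-thin sets is $\rho$-thin.*

*(iii) Let $\rho>1$, and suppose that $\sum_l(t_l-t_{l-1})^{1/\rho}\le V$ for all finite increasing sequences in $A$. Then the closure of $A$ is $\rho$-thin.*

**Proof** (i) Remove the $q$ largest gaps from the convex hull of a $\rho$-thin set. The length of each remaining interval is the sum of the lengths of its gaps. So the $1/\rho$-th powers of these lengths have a sum bounded by a tail of $\sum_I|I|^{1/\rho}$. Letting $q\to\infty$ proves the first claim.

For the second claim, put $a_l:=2^{-\rho l}l^{-2\rho}$ and $A:=\{\sum_{l\ge1}\varepsilon_la_l\mid\varepsilon_l\in\{0,1\}\}$. Since $\sum_{i>l}a_i\le a_l\,l/(l+1)$, the set $A$ is null and has $2^{l-1}$ gaps of generation $l$, with lengths between $a_l/(l+1)$ and $a_l$. Hence $A$ is $\rho$-thin. The measure given by independent fair digits assigns mass at most $2^{-l}$ to any interval shorter than $a_l/(l+1)$. The mass distribution principle gives dimension at least $1/\rho$.

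(ii) With at most two exceptions, each gap of $A\cup B$ lies in a gap of $A$ or of $B$ with the same left endpoint.

(iii) The bound $V$ passes to the closure, where it bounds the gap sum. An $\varepsilon$-separated subset has at most $1+V\varepsilon^{-1/\rho}$ points. So the closure has measure $O(\varepsilon^{1-1/\rho})$ for every small $\varepsilon>0$, and is null. □

## 3 Exceptional levels in robust optimization

**Definition 3.1** A level $t$ is *exceptional* if $v(t)$ is finite, $(P_t)$ has no solution, and $K^\infty_{F(\bar x)}(P_t)=\emptyset$ for some $\bar x\in S_t$. The set of exceptional levels is denoted by $E$.

*Example 3.1* Let $\Omega=\mathbb R^2$, $F(x)=x_1+e^{-x_2}$ and $H(x)=-x_1^3$. At every level the infimum is finite and not attained. For $t\ne0$ we have $\mathcal R_t(x)=e^{-x_2}$ on the boundary of $S_t$, so $t\notin E$. On the other hand, $\mathcal R_0\ge1$ on $S_0$. Thus $E=\{0\}$.

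The set $E$ accounts for all failures of the sufficient conditions in [12].

**Lemma 3.1** *Let $v(t)$ be finite.*

*(i) If $t\in E$, there are $c,\eta>0$ such that*

$$\|x\|\mathcal R_t(x)\ge c\quad\text{for all }x\in S_t\text{ with }F(x)\le v(t)+\eta.\tag{3.1}$$

*(ii) Robust M-tameness at a sublevel implies robust properness at that sublevel.*

*(iii) Statement (II) and the "if" parts of (III) all hold at $t$ if and only if $t\notin E$.*

**Proof** Suppose that there is no solution, and let $\bar x\in S_t$. Then $F(\bar x)>v(t)$, every minimizing sequence tends to infinity, and $v(t)\notin C_{F(\bar x)}(P_t)$. If (3.1) fails for all $c,\eta>0$, then $v(t)\in K^\infty_{F(\bar x)}(P_t)$. This proves (i).

For $x\in S_t$, a minimizer of $F$ on $\{x'\in S_t\mid\|x'\|=\|x\|\}$ lies in $\Lambda(P_t)$, by the Fritz John rule and (2.1). Applying this along an unbounded sequence in a sublevel set proves (ii). Applying it along a minimizing sequence shows that $v(t)\in T^\infty_{F(\bar x)}(P_t)$ whenever there is no solution.

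It follows that the sufficient conditions in terms of properness or $T^\infty$ are valid at every level. Each of the other sufficient conditions implies $K^\infty_{F(\bar x)}(P_t)\subset C_{F(\bar x)}(P_t)$. If this inclusion holds and there is no solution, then (3.1) holds for some $c,\eta>0$, by the first paragraph. Any feasible point with objective value at most $v(t)+\eta$ then shows that $t\in E$. Conversely, (II) fails on $E$ by definition. □

The next theorem is the main step. Its proof uses the ordering behind Ekeland's principle [8], applied to all levels at once.

**Theorem 3.1** *Let (A) and (B) hold. Then $E$ is null. Moreover, $E$ is a countable union of sets $E'$, each of which admits bounded maps $z:E'\to\Omega$ and $y:E'\to\mathbb R$ such that every $z(t)$ is degenerate, $H(z(t))=t$, and*

$$\|z(t)-z(s)\|\le y(t)-y(s)\quad\text{for all }s<t\text{ in }E'.\tag{3.2}$$

**Proof** *Step 1: localization.* Given rational numbers $\delta>0$, $\gamma$ and $R>0$, put

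$$\psi_\delta(x):=\delta\log(1+\|x\|),\qquad G:=F+\psi_\delta,\qquad X_t:=\{x\in S_t\mid G(x)\le\gamma\}.$$

Let $E'=E'(\delta,\gamma,R)$ consist of the levels $t\in E$ for which $X_t\ne\emptyset$ and

$$\|x\|\le R,\qquad(1+\|x\|)\mathcal R_t(x)>2\delta\qquad\text{for all }x\in X_t.\tag{3.3}$$

These sets cover $E$. Indeed, let $t\in E$, take $c,\eta$ from (3.1), and take $x_0\in S_t$ with $F(x_0)<v(t)+\eta$. Choose $\delta<c/2$ so small that $G(x_0)<v(t)+\eta$, and choose $\gamma$ between these two numbers. Then $x_0\in X_t$, and the second inequality in (3.3) follows from (3.1). The set $X_t$ is bounded because $\psi_\delta\le\gamma-v(t)$ on it.

Fix one of the sets $E'$. For $t\in E'$, a minimizer of $G$ on the compact set $X_t$ also minimizes $G$ on $S_t$. Since $\operatorname{lip}\psi_\delta(x)\le\delta/(1+\|x\|)$, Lemma 2.1(ii) and (3.3) give $E'\subset N_{\psi_\delta}$. Hence $E$ is null.

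*Step 2: descent to a degenerate point.* Put $\kappa:=\delta/(1+R)$. For $t\in E'$, define the compact set

$$Z_t:=\{z\in X_t\mid G(z)\le G(x)+\kappa\|x-z\|\ \ \forall x\in S_t\}.$$

A point $z\in Z_t$ minimizes $F+\psi$ on $S_t$, where $\psi:=\psi_\delta+\kappa\|\cdot-z\|$. By (3.3),

$$\operatorname{lip}\psi(z)\le\frac{2\delta}{1+\|z\|}<\mathcal R_t(z).$$

By Lemma 2.1(i), $z$ is degenerate and $H(z)=t$.

We claim that

$$\text{for each }x\in X_t\text{ there is }z\in Z_t\text{ with }\kappa\|z-x\|\le G(x)-G(z).\tag{3.4}$$

Let $z$ minimize $G+\kappa\|\cdot-x\|$ on $X_t$. Comparison with $x$ gives the inequality in (3.4). The point $z$ also minimizes this function on $S_t$, because $G>\gamma\ge G(x)$ on $S_t\setminus X_t$. The triangle inequality then shows that $z\in Z_t$. In particular, $Z_t\ne\emptyset$.

*Step 3: a simultaneous choice.* Let $t_1<\dots<t_q$ belong to $E'$. Then $X_{t_1}\subset\dots\subset X_{t_q}$. Start with any $z(t_1)\in Z_{t_1}$ and apply (3.4) successively. Adding the resulting inequalities, we obtain points $z(t_l)\in Z_{t_l}$ such that

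$$\kappa\|z(t)-z(s)\|\le G(z(s))-G(z(t))\tag{3.5}$$

for all $s<t$ among $t_1,\dots,t_q$.

For each pair $s<t$, condition (3.5) defines a closed subset of the compact product $\prod_{t\in E'}Z_t$. We have just shown that these subsets have the finite intersection property. Hence some selection $z$ satisfies (3.5) for all $s<t$ in $E'$. Put $y(t):=-G(z(t))/\kappa$. Both maps are bounded because $\|z(t)\|\le R$. □

## 4 Solution existence outside thin sets of levels

We consider two regularity assumptions on the constraints.

**(C$_\rho$)**, for $1\le\rho\le2$. The set $\Omega$ is convex, and each $\nabla_xh_i$ exists and is continuous on $\mathbb R^n\times\mathcal V_i$. If $\rho>1$, it is also Hölder continuous in $x$ with exponent $\rho-1$ on bounded sets, uniformly in $u_i$.

**(D$_r$)**, for an integer $r\ge2$. The set $\Omega$ is a convex polyhedron, each $\mathcal V_i$ is at most countable, and each $h_i(\cdot,u_i)$ is of class $C^r$.

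Polynomial constraints satisfy (C$_2$) whenever $\Omega$ is convex.

**Theorem 4.1** *Let (A) and (B) hold. Under (C$_\rho$) we have $E\in\mathcal N_\rho$. Under (D$_r$) we have $E\in\mathcal N_r$.*

**Proof** It suffices to treat one set $E'$ from Theorem 3.1, with its maps $z$ and $y$. Let $B$ be a closed ball containing $z(E')$. The set $E'\subset H(B)$ is bounded. In both cases, a degenerate point $z$ satisfies

$$0\in\operatorname{co}\{\nabla_xh_i(z,u)\mid 1\le i\le m,\ u\in\mathcal V_i,\ h_i(z,u)=H(z)\}+N(z;\Omega).\tag{4.1}$$

Assume (C$_\rho$). Let $\omega$ be a common nondecreasing modulus of continuity of the gradients $\nabla_xh_i(\cdot,u)$ on $B$. Let $z\in B$ be degenerate. By (4.1) and the convexity of $\Omega$, some convex combination $\varphi$ of the functions $h_i(\cdot,u)$ satisfies $\varphi(z)=H(z)$ and $\langle\nabla\varphi(z),x-z\rangle\ge0$ for all $x\in\Omega$. Since $H\ge\varphi$,

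$$H(x)\ge H(z)-\omega(\|x-z\|)\,\|x-z\|\quad\text{for all }x\in\Omega\cap B.\tag{4.2}$$

Take $z=z(t)$ and $x=z(s)$, where $s<t$. By (3.2),

$$t-s\le\omega\big(y(t)-y(s)\big)\,\big(y(t)-y(s)\big).\tag{4.3}$$

If $\rho>1$, this gives $(t-s)^{1/\rho}\le C(y(t)-y(s))$. The right-hand side telescopes along increasing sequences, so Lemma 2.3(iii) applies.

If $\rho=1$, divide an interval of length $c$ containing $y(E')$ into $q$ equal parts. By (4.3), the closure of $E'$ is covered by $q$ intervals of total length at most $c\,\omega(c/q)$. It is therefore null, and hence $1$-thin.

Now assume (D$_r$). A degenerate point $z$ lies in the relative interior of a face of $\Omega$. Let $L$ be the affine hull of this face. Then $N(z;\Omega)$ is orthogonal to $L$. By (4.1) and Carathéodory's theorem, there are functions $\varphi_1,\dots,\varphi_q$ among the restrictions $h_i(\cdot,u)|_L$ that equal $H(z)$ at $z$, and whose gradients at $z$ are affinely independent and contain $0$ in their convex hull.

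Let $M$ be the set of points of $L$ at which $\varphi_1=\dots=\varphi_q$ and the gradients are affinely independent. It is a $C^r$ submanifold. On its tangent space at $z$, the differentials of the $\varphi_l$ coincide, and a convex combination of them vanishes. So $z$ is a critical point of $\varphi_1|_M$.

There are only countably many choices of $(L,\varphi_1,\dots,\varphi_q)$. Each $M$ is covered by countably many graphs of $C^r$ maps over open subsets of linear subspaces. Apply Lemma 2.2 in these charts, whose coordinate maps are $1$-Lipschitz. We find that the degenerate points are covered by countably many sets $Q$ on which

$$|H(x)-H(x')|\le\|x-x'\|^r.$$

For $s<t$ in $z^{-1}(Q)$, inequality (3.2) gives $(t-s)^{1/r}\le y(t)-y(s)$. Lemma 2.3(iii) completes the proof. □

To show that these bounds are exact, we need functions of one variable with prescribed critical values. The construction in part (i) below is classical; compare [3]. A *profile* is a continuous function $\phi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and is strictly increasing on $[0,1]$. Fix a $C^\infty$ profile $\chi$.

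**Lemma 4.1** *(i) Let $A\subset[0,1]$ be $\rho$-thin and let $r:=\lfloor\rho\rfloor$. There is a $C^r$ profile $\phi$ with $\phi'=0$ on $\phi^{-1}(A)$. If $\rho>r$, its $r$-th derivative is Hölder continuous with exponent $\rho-r$.*

*(ii) Let $A\subset(0,1)$ be null. There is a Lipschitz profile $\phi$ with $\operatorname{lip}\phi=0$ on $\phi^{-1}(A)$.*

**Proof** (i) Let $I$ run over the gaps of $A\cup\{0,1\}$. Since $\sum_I|I|^{1/\rho}<\infty$, there are numbers $\ell_I>0$ with $\sum_I\ell_I=1$ such that, for each $\varepsilon>0$, only finitely many gaps satisfy $|I|\ell_I^{-\rho}>\varepsilon$. Let $c_I$ be the sum of $\ell_{I'}$ over the gaps $I'$ to the left of $I$, and put

$$J_I:=(c_I,c_I+\ell_I),\qquad\phi(x):=\sum_I|I|\,\chi\big((x-c_I)/\ell_I\big).$$

The intervals $J_I$ are disjoint and have full measure in $[0,1]$, so $\phi$ is a profile. Since $A$ is null, $\phi(J_I)=I$.

For $1\le j\le r$, the $j$-th derivative of the term with index $I$ vanishes outside $J_I$ and has supremum norm $O(|I|\ell_I^{-\rho})$. Hence the differentiated series converge uniformly. Thus $\phi\in C^r$, and $\phi'=0$ outside $\bigcup_IJ_I$, in particular on $\phi^{-1}(A)$.

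If $\rho>r$, the $r$-th derivatives of the terms have Hölder seminorms $O(|I|\ell_I^{-\rho})=O(1)$. Since the $J_I$ are disjoint, the seminorm of the sum is at most twice their supremum.

(ii) Choose open sets $U_j\supset A$ of measure at most $2^{-j}$. Put $\theta(t):=c\int_0^t(1+\sum_j\mathbf 1_{U_j})$, with $c>0$ chosen so that $\theta(1)=1$. Let $\phi:=\theta^{-1}$ on $[0,1]$, extended by constants. It is Lipschitz. On an interval contained in $U_1\cap\dots\cap U_j$, all difference quotients of $\theta$ are at least $cj$. This proves the claim. □

**Theorem 4.2** *Let $A\subset\mathbb R$ be bounded. In each of the following cases there is a problem satisfying (A) and (B), with $n=m=1$ and $\Omega=[1,\infty)$, such that $A\subset E$.*

*(i) If $A$ is null, the data can be taken locally Lipschitz and free of uncertainty.*

*(ii) If $A\in\mathcal N_\rho$, where $1\le\rho\le2$ or $\rho=r\ge2$ is an integer, the data can be taken free of uncertainty and satisfying (C$_\rho$) or (D$_r$), respectively.*

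*(iii) If $A\in\mathcal N_2$, one can take*

$$f(x,u)=h_1(x,u)=u_1x^5+u_2x^4-Mx^3,\qquad u=(u_1,u_2),$$

*with a constant $M>0$ and compact convex sets $\mathcal T,\mathcal V_1\subset\mathbb R^2$.*

*For every $t\in A$, these problems even satisfy the robust Palais–Smale condition at every sublevel.*

**Proof** We construct $F$ and $H$ for $A\subset(0,1)$. The general case follows by replacing $H$ with $aH+b$, where $a>0$.

In case (i), let every $\phi_j$ be the profile from Lemma 4.1(ii). In the other cases, Lemma 2.3(ii) gives an increasing sequence of $\rho$-thin sets $A_j\subset[0,1]$ whose union contains $A$, with $\rho=2$ in case (iii). Let $\phi_j$ be the profile given by Lemma 4.1(i) for $A_j$.

Choose a strictly increasing sequence $p_j\in2\pi\mathbb N$, and put $W_j:=[p_j,p_j+1]$. Define

$$F(x):=\sin x+\frac1{1+x^2},\qquad H(x):=\begin{cases}\phi_j\big(1-2j(x-p_j)\big)+\chi\big(2(x-p_j)-1\big),&x\in W_j,\\[2pt]1,&x\notin\bigcup_jW_j.\end{cases}$$

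The formula used on $W_j$ takes the value $1$ outside $W_j$, so $H$ locally has the regularity of the profiles. On $W_j$ it decreases strictly from $1$ to $0$ over $[p_j,p_j+1/(2j)]$, stays at $0$ until $p_j+1/2$, and then increases strictly to $1$. On every $W_j$ we have $F>0$ and

$$F'\ge\cos1-2(2\pi)^{-3}>\tfrac12.$$

Let $t\in A$. Then $S_t=\bigcup_j[\xi_j,\eta_j]$, where

$$p_j<\xi_j<p_j+\frac1{2j},\qquad p_j+\frac12<\eta_j<p_j+1.$$

Since $F>0$ on $S_t$ and $F(\xi_j)\to0$, the optimal value is $0$ and is not attained.

The constraint is active only at the points $\xi_j$ and $\eta_j$. We have $H'(\eta_j)\ge0$ for all $j$, and $\partial H(\xi_j)=\{0\}$ for all large $j$. Hence $\mathcal R_t=F'>1/2$ on $[\xi_j,\eta_j]$ for all large $j$. So $\widetilde K^\infty_{\bar y}(P_t)=\emptyset$ for every $\bar y$, and $t\in E$. This proves (i) and (ii).

For (iii), choose $p_j$ so large that $|H'|+|H''|\le p_j$ on $W_j$. Then both $g=F$ and $g=H$ satisfy $|g|+|g'|+|g''|\le Cx$ on $[1,\infty)$. Put $\hat g(s):=s^5g(1/s)$ for $0<s\le1$. Its derivatives are

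$$\hat g'=5s^4g-s^3g',\qquad\hat g''=20s^3g-8s^2g'+sg'',$$

where $g,g',g''$ are evaluated at $1/s$. Thus $\hat g$, $\hat g'$ and $\hat g''$ are bounded.

For large $M$, the function $\hat g(s)+Ms^2$ is convex, and its tangent lines $u_1+u_2s$ have bounded coefficients. Let $\mathcal U_g$ be the closed convex hull of these coefficient vectors. Then $\hat g(s)+Ms^2=\max_{u\in\mathcal U_g}(u_1+u_2s)$. Substituting $s=1/x$ and multiplying by $x^5$ gives

$$g(x)=\max_{u\in\mathcal U_g}\,(u_1x^5+u_2x^4-Mx^3),\qquad x\ge1.$$

Take $\mathcal T:=\mathcal U_F$ and $\mathcal V_1:=\mathcal U_H$, with a common $M$. At any $x>1$, an active polynomial touches $g$ from below and so has derivative $g'(x)$. The Rabier functions are therefore the same as before, and (iii) follows. □

Together with Theorem 3.1 and Lemma 2.3(i), these two theorems prove the table in Sect. 1. The dimension bound also extends to independent right-hand sides.

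**Corollary 4.1** *Let (A), (B) and (C$_\rho$) hold, with $1<\rho\le2$. Let $\mathcal E$ be the set of $b\in\mathbb R^m$ for which $0$ is an exceptional level of the problem with constraint functions $h_i-b_i$. Then*

$$\dim_{\mathcal H}\mathcal E\le m-1+1/\rho.$$

*Equality occurs for every $m$ and $\rho$. For $\rho=2$ it occurs with polynomial data.*

**Proof** Steps 1 and 2 in the proof of Theorem 3.1 apply unchanged to the feasible sets $\{x\in\Omega\mid H_i(x)\le b_i\ \forall i\}$. They cover $\mathcal E$ by countably many sets $\mathcal E'$, which we may take bounded. On each of them the function $g(b):=\min_{X_b}G$ is bounded.

Let $b'\le b$ componentwise, with both vectors in $\mathcal E'$. Apply (3.4) to a minimizer $x$ of $G$ on $X_{b'}\subset X_b$. The resulting point $z$ satisfies $\kappa\|z-x\|\le g(b')-g(b)$. Now (4.2), applied to the functions $h_i-b_i$, gives

$$\min_i(b_i-b_i')\le C\|z-x\|^\rho\le C'\big(g(b')-g(b)\big)^\rho.\tag{4.4}$$

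Consider the grid cubes of side $\varepsilon$ that meet $\mathcal E'$. They lie in $O(\varepsilon^{1-m})$ rows in the direction $(1,\dots,1)$. In each row, select a point of $\mathcal E'$ from every second such cube. Consecutive selected points differ by at least $\varepsilon$ in each coordinate, so (4.4) allows only $O(\varepsilon^{-1/\rho})$ of them. This proves the upper bound.

For equality, apply Theorem 4.2 to a $\rho$-thin set $A$ of dimension $1/\rho$, and add the constraint functions $h_2=\dots=h_m=0$. Then $\mathcal E\supset A\times(0,\infty)^{m-1}$. □

## 5 Asymptotic conditions without a constraint qualification

It remains to consider (I) and the "only if" parts of (III). Clarke's argument gives them at almost every level.

**Theorem 5.1** *Let (A) and (B) hold. There is a null set $N$ such that (I), (II) and (III) hold for every $t\notin N$ with $v(t)$ finite.*

**Proof** Let $N$ be the union of the sets $N_\psi$ from Lemma 2.1 over the functions

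$$\psi(x)=\delta\,\big|\log(1+\|x\|)-a\big|,\qquad\delta,a\ge0\text{ rational}.$$

The proof of Theorem 3.1 shows that $E\subset N$. Let $t\notin N$. By Lemma 3.1, (II) and the "if" parts of (III) hold.

Taking $\psi=0$ shows that $\mathcal R_t$ vanishes at every local minimizer of $F$ on $S_t$. If $\bar x$ is a solution, then $C_{F(\bar x)}(P_t)=\{v(t)\}$, and this set contains all three sets of asymptotic values at that sublevel. This completes (III).

Properness clearly implies the three conditions in (I). By Lemma 3.1(ii) and the inclusion $K^\infty\subset\widetilde K^\infty$, it suffices to show the following: if $x_k\in S_t$, $\|x_k\|\to\infty$ and $F(x_k)\le\bar y$, then $K^\infty_{\bar y}(P_t)\ne\emptyset$.

This is immediate if infinitely many $x_k$ are local minimizers. Otherwise, after discarding finitely many points and moving the others slightly within $S_t$, we may assume that $F(x_k)<\bar y$. Fix a rational $\delta>0$. Choose rational $a_k\to\infty$ so that $\psi_k:=\delta|\log(1+\|\cdot\|)-a_k|$ satisfies $(F+\psi_k)(x_k)<\bar y$.

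The function $F+\psi_k$ is coercive on $S_t$. A minimizer $z_k$ satisfies

$$F(z_k)<\bar y,\qquad\|z_k\|\mathcal R_t(z_k)\le\delta,\qquad\log(1+\|z_k\|)\ge a_k-\frac{\bar y-v(t)}{\delta}.$$

Thus $\|z_k\|\to\infty$. Letting $\delta\downarrow0$ and choosing a diagonal sequence along which $F$ converges, we obtain a point of $K^\infty_{\bar y}(P_t)$. □

For these implications there is no analogue of the bound $1/2$, even for quadratic data.

**Theorem 5.2** *Let $A\subset\mathbb R$ be a nonempty compact null set. There is a problem in $\mathbb R^5$ with a polyhedral ground set, a linear objective and one robust constraint, concave quadratic in $x$ and affine in the uncertain parameter, such that for every $t\in A$:*

*(i) $(P_t)$ has a solution and satisfies the robust Palais–Smale condition at the sublevel $v(t)$, but is not robust proper at that sublevel;*

*(ii) $T^\infty_{F(\bar x)}(P_t)\not\subset C_{F(\bar x)}(P_t)$ for every $\bar x\in S_t$.*

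*Thus both (I) and (III) fail at every level in $A$.*

**Proof** As before, we may assume that $A\subset(0,1)$.

*Step 1: an interval of critical values.* We use sums of Cantor sets, as in Grinberg's counterexample to Sard's theorem [11]. The set $B:=\{\sum_{l\ge1}\varepsilon_l8^{-l}\mid\varepsilon_l\in\{0,1\}\}$ is $2$-thin, and $B+2B+4B=[0,1]$. Let $\phi$ be a $C^2$ profile for $B$ from Lemma 4.1(i), and put

$$\sigma(y):=\phi(y_1)+2\phi(y_2)+4\phi(y_3),\qquad Z_0:=\big(\phi^{-1}(B)\cap[0,1]\big)^3.$$

The Hessian of $\sigma$ is bounded, $\nabla\sigma=0$ on $Z_0$, and $\sigma(Z_0)=[0,1]$. So there is $c>0$ with

$$|\sigma(y)-\sigma(z)|\le c\|y-z\|^2\qquad(y\in\mathbb R^3,\ z\in Z_0).\tag{5.1}$$

Let $w$ be a $C^1$ profile for the $1$-thin set $A$, and let $L:=\max w'$. Put $Z:=\{z\in Z_0\mid w(\sigma(z))\in A\}$. This set is compact, and $w(\sigma(Z))=A$.

Let $\omega$ be the modulus of continuity of $w'$, and put $\Theta(s):=\int_0^{|s|}\omega$. The function $\Theta$ is convex, $L$-Lipschitz and positive away from $0$, and $\Theta(s)=o(|s|)$ as $s\to0$. Since $w'(\sigma(z))=0$ for $z\in Z$,

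$$|w(s)-w(\sigma(z))|\le\Theta(s-\sigma(z))\qquad(s\in\mathbb R,\ z\in Z).\tag{5.2}$$

*Step 2: the constraint.* Let $d$ be the distance to $Z$, and put

$$\ell(y):=w(\sigma(y))+(2Lc+1)d(y)^2,\qquad c':=3Lc+1.$$

By (5.1), $\ell(y)\le w(\sigma(z))+c'\|y-z\|^2$ for all $z\in Z$. Therefore the function

$$\Psi(y):=\sup_{y'\in\mathbb R^3}\big\{\ell(y')-2c'\|y-y'\|^2\big\}$$

satisfies

$$\ell(y)\le\Psi(y)\le w(\sigma(z))+2c'\|y-z\|^2\qquad(z\in Z).\tag{5.3}$$

Define $\widehat H(s,y):=\Psi(y)+2\Theta(s-\sigma(y))$ on $\mathbb R\times\mathbb R^3$. Applying (5.1) and (5.2) at a point of $Z$ nearest to $y$ gives

$$w(s)\le w(\sigma(y))+\Theta(s-\sigma(y))+2Lc\,d(y)^2.$$

Consequently,

$$\widehat H(s,y)\ge w(s)+d(y)^2+\Theta(s-\sigma(y)).\tag{5.4}$$

By (5.3) and (5.4), at each point $(\sigma(z),z)$ with $z\in Z$, the function $\widehat H$ has value $w(\sigma(z))$ and is differentiable with zero gradient.

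Both $\Psi$ and $\Theta(s-\sigma(y))$ are suprema of $C^2$ functions with uniformly bounded Hessians. For the latter, write $\Theta$ as a supremum of affine functions with slopes in $[-L,L]$. Hence $\widehat H+M\|\cdot\|^2$ is a finite convex function for some $M>0$.

Let $\mathcal V_1$ be the convex hull of the coefficient vectors $(u_0,u')$ of its affine supports at the points of $[-2,3]^4$. This set is compact. For $x=(s,y,x_5)$, put

$$f(x):=-s,\qquad h_1(x,u):=u_0+\langle u',(s,y)\rangle-M\|(s,y)\|^2,\qquad\Omega:=[-1,2]^4\times\mathbb R.$$

Then $H(x)=\widehat H(s,y)$ on a neighborhood of $\Omega$.

*Step 3: the solutions.* Let $t\in A$ and $s_t:=w^{-1}(t)$. By (5.4), every feasible point has $s\le s_t$, and equality forces $y\in Z$ and $\sigma(y)=s_t$. Conversely, all such points are feasible, and they exist. So the solution set is

$$\{(s_t,z,x_5)\mid z\in Z,\ \sigma(z)=s_t,\ x_5\in\mathbb R\}.$$

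It is unbounded and lies in the interior of $\Omega$. At each of its points, the active functions $h_1(\cdot,u)$ touch $H$ from below and so have zero gradient. Thus $\mathcal R_t=1$ on the solution set, which proves (i).

It also follows that $v(t)\notin C_{F(\bar x)}(P_t)$. Every solution lies in $\Lambda(P_t)$, with $\mu_1=1$ and $\mu_0=\lambda=0$. Hence $v(t)\in T^\infty_{F(\bar x)}(P_t)$ for every feasible $\bar x$, which proves (ii). □

## 6 Conclusions

We have determined how far the existence theorem of [12] can be freed from its constraint qualification by varying the level. For polynomial constraints over a convex ground set, the theorem remains true outside a set in $\mathcal N_2$, and every bounded set in $\mathcal N_2$ consists of exceptional levels of a problem in one variable. The theorems on properness and on necessary conditions remain true almost everywhere, but they can fail on any compact null set.

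For independent right-hand sides, Corollary 4.1 gives the exact dimension but does not describe the possible exceptional sets. Inequality (4.4) is a necessary condition on their pieces, and we do not know whether it is sufficient.
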